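# How Stable Can Interlayer Edges Be? Sharp Rank Trade-offs for Latent Multilayer Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent multilayer graphical models obtain interlayer edges by completing a positive semidefinite matrix from its diagonal blocks. When the layers are disjoint, many completions fit, and a rule must select one. We ask how stable such a rule can be at a given rank. For $l$ layers of rank $r$ with $p_1\le\dots\le p_l$ nodes, a continuous rule of rank at most $k$ exists exactly when $k\ge\min_{0\le m\le l}\{p_m+(l-m)r\}$, where $p_0=0$. For large layers this threshold is $lr$, although every input has a completion of rank $r$. At each smaller rank we find the exact codimension of the unavoidable jumps, which grows quadratically in the excess rank, and attain it with an explicit algorithm. We also determine, up to constants, the optimal probability of misestimating the interlayer edges, over all rules and estimators and with unequal sample sizes. The optimal average squared error is of order $n^{-1/2}$ at rank $r$, and one extra latent dimension reduces it to $O(n^{-1})$.

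## 1 Introduction

Many systems are measured with several instruments at separate times. A brain, for example, may be imaged by MEG in one session and by fMRI in another. Each recording describes one layer of a network, and the connections between layers are often of greatest interest.

Ondrus, Cribben and Feng (2025) model the precision matrix of each layer as a sparse matrix plus a diagonal block of one joint low-rank matrix. Their method, multiSLICE, estimates the blocks, factors each one, and multiplies the factors to obtain interlayer edges. Their convergence rate assumes that interlayer errors are of the same order as intralayer errors. They also suggest placing the method inside differentiable architectures.

Both steps call for a completion that changes little when the blocks change little. Sorted eigenvectors can jump, but one might hope to repair this with better sign conventions or a few spare latent dimensions. We determine how far any such repair can go. The contributions are as follows:

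- We find the smallest rank at which interlayer edges can depend continuously on the intralayer blocks.
- For every smaller rank, we find the smallest possible dimension of the set of jumps and give an algorithm that attains it.
- We derive matching upper and lower bounds for estimating interlayer edges, optimized over all identifying assumptions that leave the intralayer blocks free.

## 2 Related methods

Table 1 summarizes the closest work. Bishop and Yu (2014) prove stable recovery from principal submatrices with sufficiently large overlaps. Laurent and Varvitsiotis (2014) study the rank needed to complete each input separately. For our inputs that rank is $r$. Dym, Lawrence and Siegel (2024) show that point clouds with more points than dimensions have no continuous canonicalization under the orthogonal group. This is essentially the qualitative obstruction at $k=r$. It does not determine the rank that restores continuity, the size of the jump set, or the statistical cost.

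| | Bishop–Yu | Laurent–Varvitsiotis | Dym et al. | multiSLICE | This paper |
|---|---|---|---|---|---|
| Disjoint blocks | No | Yes | One block | Yes | **Yes** |
| Stability in the input | Yes | No | Yes | Assumed | **Yes** |
| Varying rank budget | No | Yes | No | No | **Yes** |

Table 1: Aspects of the completion problem treated by each work.

Ellis (2013) bounds the singular sets of statistical procedures from below using small families of test inputs, a strategy we follow. Bisson, Loiseaux and Pennec (2026) study the topology of low-rank correlation matrices, which describe the completions of a single input when $r=1$.

Our topological tool is a known Borsuk–Ulam theorem for products of spheres (Fadell and Husseini, 1988; Ramos, 1996). For $r=1$, our Lemma 8.3 reduces to Lemma 3.2 of Chan et al. (2020). The upper bounds adapt two classical ideas: diagonal scaling of Schubert cells (Białynicki-Birula, 1973) and retraction onto a skeleton (Federer and Fleming, 1960).

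## 3 Preliminaries

### 3.1 Notation

We write $[j]=\{1,\dots,j\}$ and regard $\mathbb R^j$ as the span of the first $j$ coordinates of any larger space. For a symmetric matrix $B$, $\lambda_i(B)$ is its $i$th largest eigenvalue and $B_+$ is its positive part. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The letter $C$ denotes positive constants that may change between occurrences and never depend on the sample sizes.

### 3.2 Completion Rules

Fix $l\ge2$ and $1\le r\le p_1\le\dots\le p_l$. Let $\Theta$ be the set of tuples $\theta=(L_1,\dots,L_l)$, where $L_\alpha$ is a $p_\alpha\times p_\alpha$ positive semidefinite matrix of rank $r$. It is a manifold of dimension $D=\sum_\alpha\big(p_\alpha r-\binom r2\big)$. The group $G=\prod_\alpha O(p_\alpha)$ acts on it by conjugation. Let $\lambda_*(\theta)=\min_\alpha\lambda_r(L_\alpha)$.

A *completion* of $\theta$ is a positive semidefinite matrix with diagonal blocks $L_1,\dots,L_l$. For $k\ge r$, a *rank-$k$ rule* $\Phi$ assigns to each $\theta$ a completion of rank at most $k$. We measure interlayer error by

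$$d(A,B)=\|\mathcal P_{\Omega^c}(A-B)\|,$$

where $\mathcal P_{\Omega^c}$ sets the diagonal blocks to zero.

**Remark 1.** *Write $L_\alpha=H_\alpha H_\alpha^T$ with $r$ columns. Any orthogonal matrices $O_\alpha$ give a rank-$r$ completion with blocks $H_\alpha O_\alpha O_\beta^TH_\beta^T$. Hence the invertibility asserted in Theorem 5.1 of Ondrus et al. (2025) cannot mean uniqueness for disjoint layers. An identifying assumption is needed, and one that leaves $\theta$ unrestricted is precisely a rule.*

A small example shows the difficulty. Take $L_1=(1)$ and $L_2=xx^T$, with $x$ on the unit circle. The interlayer block is $a(x)x^T$, and the completion has rank one exactly when $|a(x)|=1$. Since $x$ and $-x$ give the same input, $a(-x)=-a(x)$. A continuous $a$ must therefore vanish somewhere.

### 3.3 Problem Setting

Fix an orbit $M=G\theta_0$ with its invariant probability measure $\mu$. The spectra, and hence $\lambda_*$, are constant on $M$. Fix known matrices $S_\alpha\succ0$. Given $\theta\in M$, we observe $n_\alpha$ independent samples from $\mathcal N(0,(S_\alpha+L_\alpha)^{-1})$, independently across layers. The target is $\Phi(\theta)$. Put $n=\min_\alpha n_\alpha$ and

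$$R_k(\varepsilon)=\inf_{\Phi,\hat L}\int_M\mathbb P_\theta\{d(\hat L,\Phi(\theta))>\varepsilon\}\,d\mu(\theta).$$

The infimum is over Borel rank-$k$ rules and symmetric matrix estimators of any rank. Both may depend on the sample sizes. Define $\mathrm{MSE}_k$ in the same way, with integrand $\mathbb E_\theta\, d(\hat L,\Phi(\theta))^2$.

## 4 Methodology

Set $p_0=0$ and

$$\kappa=\min_{0\le m\le l}\{p_m+(l-m)r\}.$$

For $k\ge\kappa$ there is a simple rule. Choose a minimizing $m$. For $\alpha\le m$, pad $L_\alpha^{1/2}$ with zero columns to obtain $H_\alpha\in\mathbb R^{p_\alpha\times p_m}$. Use $H_\alpha H_\beta^T$ as the interlayer block when $\alpha,\beta\le m$, and zero otherwise. This *square-root rule* has rank at most $\kappa$. It is smooth on $\Theta$ because the blocks have constant rank.

For $r\le k<\kappa$ we use Algorithm 1. It first tilts the latent subspaces toward common coordinate directions. It then removes small eigenvalues and restores the diagonal blocks.

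> **Algorithm 1** Tilted completion $\Phi_k$
>
> Inputs: $\theta$, $k$
>
> 1. Let $U_\alpha$ be an orthonormal basis matrix for the range of $L_\alpha$. Pad it with zero rows to obtain $\bar U_\alpha\in\mathbb R^{p_l\times r}$.
> 2. Let $E_j$ be the projection onto $\mathbb R^j$. Set $B_j=\bigoplus_\alpha\bar U_\alpha^TE_j\bar U_\alpha$ and $\sigma=\max_{0\le j\le k}\lambda_{lr-k+j}(B_j)^{1/2}$.
> 3. If $\sigma=0$, return a rank-$r$ completion by any fixed Borel convention.
> 4. Set $\tau=\sigma/\sqrt{2l}$ and $\Gamma=\operatorname{diag}(\tau^{\min(i,k+1)})_{i\le p_l}$.
> 5. Set $W_\alpha=\Gamma\bar U_\alpha(\bar U_\alpha^T\Gamma^2\bar U_\alpha)^{-1/2}$ and $Q=[W_\alpha^TW_\beta]_{\alpha,\beta}$.
> 6. Set $T=(Q-\tfrac12\mathrm{Id})_+$ and $F_\alpha=L_\alpha^{1/2}U_\alpha T_{\alpha\alpha}^{-1/2}$.
>
> Output: the matrix with blocks $F_\alpha T_{\alpha\beta}F_\beta^T$.

## 5 Theoretical analysis

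We begin with continuity on the whole parameter space. All proofs are in the Supplementary Materials.

**Theorem 5.1** (Rank needed for continuity). *A continuous rank-$k$ rule exists if and only if $k\ge\kappa$. Moreover, if $p_\alpha\ge\alpha r$ for all $\alpha$, then every continuous rule sets all interlayer edges to zero at some point of every orbit.*

**Remark 2.** *Ondrus et al. (2025) prefer completions of low von Neumann entropy. The block-diagonal completion has the largest entropy, by concavity, since it is the average of any completion over sign changes of the layers. For large layers, every continuous rule therefore receives the worst possible score on some input.*

Below the threshold, the answers depend on a finite optimization problem. For a set $I=\{i_1<\dots<i_r\}$ of positive integers, let $w(I)=\sum_t(i_t-t)$. A *$k$-cover* is a tuple $(I_1,\dots,I_l)$ with

$$I_\alpha\subseteq[p_\alpha],\qquad |I_\alpha|=r,\qquad \bigcup_\alpha I_\alpha=[k+1].$$

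For $r\le k<\kappa$, covers exist, and we define

$$c(k)=\min_{k\text{-covers}}\sum_\alpha w(I_\alpha),\qquad e_k=\max_{k\text{-covers}}\prod_\alpha n_\alpha^{-w(I_\alpha)/2}.$$

Lemma 8.1 shows that, with $q=k+1-r$,

$$c(k)\ \ge\ \binom{q+1}2+\sum_{i\ge1}\big(q-(l-1)i\big)_+,\qquad\text{with equality if }p_1>k.\tag{1}$$

The right side is $q^2$ for two layers and $q(q+1)/2$ when $l>q$.

**Theorem 5.2** (Size of the jump set). *Let $r\le k<\kappa$.*

*(a) For every rank-$k$ rule $\Phi$, the set*

$$J(\Phi)=\Big\{\theta:\ \limsup_{\theta'\to\theta}d(\Phi(\theta'),\Phi(\theta))\ge\lambda_*(\theta)\Big\}$$

*has positive Hausdorff measure in dimension $D-c(k)$.*

*(b) Algorithm 1 defines a rank-$k$ rule. It is locally Lipschitz outside the closed set $\{\sigma=0\}$, which is a finite union of submanifolds of codimension at least $c(k)$.*

The optimal codimension is thus exactly $c(k)$, and the unavoidable jumps are as large as the weakest latent signal. The same covers govern estimation.

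**Theorem 5.3** (Optimal rates for interlayer edges).

*(a) If $r\le k<\kappa$, every rank-$k$ rule and every estimator satisfy, at all sample sizes,*

$$\sup_{\theta\in M}\mathbb E_\theta\, d(\hat L,\Phi(\theta))\ge\lambda_*.$$

*If $k\ge\kappa$, some rule and estimator satisfy $\sup_{\theta\in M}\mathbb E_\theta\, d(\hat L,\Phi(\theta))^2\le C/n$.*

*(b) Let $r\le k<\kappa$ and $0<\varepsilon<\lambda_*$. If $\max_\alpha n_\alpha\le n^\zeta$ for a fixed $\zeta\ge1$, then*

$$e_k/C\le R_k(\varepsilon)\le Ce_k.$$

*For equal sample sizes this reads $R_k(\varepsilon)\asymp n^{-c(k)/2}$.*

*(c) If $p_1>r$, then $\mathrm{MSE}_r\asymp n^{-1/2}$, while $\mathrm{MSE}_k\le C/n$ for every $k>r$.*

**Remark 3.** *Theorem 5.4 of Ondrus et al. (2025) assumes that interlayer and intralayer errors have the same order. By Theorem 5.2(b), a suitable rule achieves this at almost every fixed $\theta$. No rule achieves it uniformly below rank $\kappa$. At rank $r$, with $p_1>r$, no rule achieves it even in average mean square. The lower bounds remain valid when the $S_\alpha$ and the spectra are unknown.*

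## 6 Worked examples

Table 2 evaluates (1) for layers of 100 nodes and rank two, the dimensions of the first simulation of Ondrus et al. (2025). The entries are exact values.

| | $k=2$ | $3$ | $4$ | $5$ | $6$ | $7$ | $\kappa$ |
|---|---|---|---|---|---|---|---|
| $l=2$ | 1 | 4 | – | – | – | – | 4 |
| $l=3$ | 1 | 3 | 7 | 12 | – | – | 6 |
| $l=4$ | 1 | 3 | 6 | 11 | 17 | 24 | 8 |

Table 2: The codimension $c(k)$. A dash means that a continuous rule exists.

With three layers and equal sample sizes, ranks two through five give optimal error probabilities of order $n^{-1/2}$, $n^{-3/2}$, $n^{-7/2}$ and $n^{-6}$.

For unequal sample sizes $n_{(1)}\le\dots\le n_{(l)}$, take $r=1$ and $k<\min(l,p_1)$. Then

$$e_k=n_{(1)}^{-k/2}\,n_{(2)}^{-(k-1)/2}\cdots n_{(k)}^{-1/2}.$$

Only the $k$ least sampled layers enter this rate.

## 7 Discussion

A rule is an assumption, and separately recorded layers cannot test it. Our results describe how well its consequences can be estimated. They do not cover assumptions that restrict the intralayer blocks, or designs with paired samples or shared nodes.

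The statistical results hold in fixed dimension, and their upper bounds use known sparse components and spectra. Algorithm 1 depends on the ordering of the nodes, and its numerical behavior has not been tested. The rule attaining Theorem 5.3(b) adds a retraction step that is not designed to be efficient. Dimension-explicit constants and the analogue of $c(k)$ for overlapping layers remain open.

## References

A. Białynicki-Birula. Some theorems on actions of algebraic groups. *Annals of Mathematics*, 98:480–497, 1973.

W. E. Bishop and B. M. Yu. Deterministic symmetric positive semidefinite matrix completion. *NeurIPS*, 2014.

O. Bisson, D. Loiseaux, and X. Pennec. On the geometry of low rank correlation matrices. arXiv:2610.28475, 2026.

Y. H. Chan, S. Chen, F. Frick, and J. T. Hull. Borsuk–Ulam theorems for products of spheres and Stiefel manifolds revisited. *Topological Methods in Nonlinear Analysis*, 55:553–564, 2020.

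N. Dym, H. Lawrence, and J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.

S. P. Ellis. Singularity of data analytic operations. arXiv:1307.7624, 2013.

E. Fadell and S. Husseini. An ideal-valued cohomological index theory with applications to Borsuk–Ulam and Bourgin–Yang theorems. *Ergodic Theory and Dynamical Systems*, 8:73–85, 1988.

H. Federer and W. H. Fleming. Normal and integral currents. *Annals of Mathematics*, 72:458–520, 1960.

M. Laurent and A. Varvitsiotis. A new graph parameter related to bounded rank positive semidefinite matrix completions. *Mathematical Programming*, 145:291–325, 2014.

M. Ondrus, I. Cribben, and Y. Feng. A latent multilayer graphical model for complex, interdependent systems. *NeurIPS*, 2025.

E. A. Ramos. Equipartition of mass distributions by hyperplanes. *Discrete & Computational Geometry*, 15:147–167, 1996.

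## 8 Supplementary Materials

### 8.1 Covers

Call a tuple of $r$-element sets $I_\alpha\subseteq[p_\alpha]$ *wide* if

$$\sum_\alpha|I_\alpha\setminus[j]|\ge k+1-j\qquad(0\le j\le k).$$

Any tuple whose union has more than $k$ elements is wide. We will use the identity

$$w(I)=\sum_{j\ge0}\big(|I\setminus[j]|-(r-j)_+\big),\tag{2}$$

in which every term is nonnegative.

**Lemma 8.1.** *Let $k\ge r$.*

*(a) For every wide tuple $(I_\alpha)$ there is a $k$-cover $(I'_\alpha)$ with $w(I'_\alpha)\le w(I_\alpha)$ for all $\alpha$.*

*(b) A $k$-cover exists if and only if $k<\kappa$.*

*(c) For $k<\kappa$, formula (1) holds.*

*Proof.* (a) List the $lr$ elements of the sets $I_\alpha$, with multiplicity, in decreasing order. Label the first $k+1$ of them $k+1,k,\dots,1$. By wideness, each labelled element is at least its label. Let $J_\alpha$ be the set of labels received by layer $\alpha$. Form $I'_\alpha$ by adding to $J_\alpha$ the smallest missing positive integers until it has $r$ elements. The added integers are at most $r$, so $(I'_\alpha)$ is a $k$-cover. For every $j$,

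$$|I'_\alpha\setminus[j]|=\max\{r-j,\ |J_\alpha\setminus[j]|\}\le|I_\alpha\setminus[j]|.$$

Now apply (2).

(b) The first $m$ sets lie in $[p_m]$, so any union has at most $p_m+(l-m)r$ elements. Conversely, put $k_0=0$ and $k_\alpha=\min(k_{\alpha-1}+r,p_\alpha)$. Then $k_l=\kappa$, and the sets $\{k_\alpha-r+1,\dots,k_\alpha\}$ have union $[\kappa]$. For $k<\kappa$ they are wide, and (a) applies.

(c) By wideness and (2), every cover has total weight at least

$$\sum_{j\ge0}\big(k+1-j-l(r-j)_+\big)_+.$$

The terms with $j\ge r$ sum to $\binom{q+1}2$. The term with $j=r-i$ is $(q-(l-1)i)_+$. Since $q\le(l-1)r$, the total is the right side of (1).

If $p_1>k$, split $\{r+1,\dots,r+q\}$ into parts of sizes $q_2,\dots,q_l$ differing by at most one. Let $I_1=[r]$, and let $I_\alpha$ be $[r-q_\alpha]$ together with part $\alpha$. This cover has weight $\binom{q+1}2+\sum_\alpha\binom{q_\alpha}2$. Finally,

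$$\sum_\alpha\binom{q_\alpha}2=\sum_{i\ge1}\sum_\alpha(q_\alpha-i)_+=\sum_{i\ge1}(q-(l-1)i)_+.\qquad\square$$

### 8.2 The obstruction

The following is a special case of the theorem of Fadell–Husseini and Ramos. We include its short proof.

**Lemma 8.2.** *Consider finitely many continuous real functions of unit vectors $v_i\in S^{m_i}$, $i=1,\dots,N$. Suppose each function is odd or even in each variable, and odd in at least one. Charge each function to the last variable in which it is odd. If at most $m_i$ functions are charged to $v_i$ for every $i$, the functions have a common zero.*

*Proof.* Each function is a section of a line bundle over $\prod_i\mathbb{RP}^{m_i}$. The mod 2 cohomology ring of this space is $\mathbb F_2[t_1,\dots,t_N]/(t_i^{m_i+1})$. The first Stiefel–Whitney class of the bundle is the sum of the $t_i$ over the odd variables.

If there is no common zero, the direct sum of the bundles has a nowhere vanishing section, so the product of these classes vanishes. Order monomials lexicographically with $t_N>\dots>t_1$. In the leading monomial of the product, the exponent of $t_i$ is the number of functions charged to $v_i$. That monomial lies outside the ideal, a contradiction. $\square$

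Fix a $k$-cover, with $I_\alpha=\{i_{\alpha1}<\dots<i_{\alpha r}\}$. Let $\mathcal F_\alpha$ be the set of orthonormal frames $(x_{\alpha1},\dots,x_{\alpha r})$ with $x_{\alpha t}\in\mathbb R^{i_{\alpha t}}$. Given its predecessors, $x_{\alpha t}$ ranges over a sphere of dimension $i_{\alpha t}-t$. Thus $\mathcal F_\alpha$ is a compact manifold of dimension $w(I_\alpha)$. For positive numbers $\Lambda=(\lambda_{\alpha t})$, define

$$\theta(x,\Lambda)=\Big(\sum_t\lambda_{\alpha t}x_{\alpha t}x_{\alpha t}^T\Big)_{\alpha},\qquad X_\Lambda=\Big\{\theta(x,\Lambda):x\in\prod_\alpha\mathcal F_\alpha\Big\}.$$

For a map $A$ into symmetric matrices, let $h_A(\theta)$ be the $(k+1)$st eigenvalue of the matrix obtained from $A(\theta)$ by replacing its diagonal blocks with $\theta$. For every rank-$k$ rule, Weyl's inequality gives

$$h_A(\theta)\le d(A(\theta),\Phi(\theta)).\tag{3}$$

**Lemma 8.3.** *For every $g\in G$ and every continuous $A$ on $gX_\Lambda$, there is $\theta\in gX_\Lambda$ with the following property. There are subspaces $Y_\alpha\subseteq\operatorname{range}L_\alpha$, of total dimension $k+1$, such that $y^TA_{\alpha\beta}(\theta)y'=0$ for all $y\in Y_\alpha$, $y'\in Y_\beta$ and $\alpha\ne\beta$. In particular, $h_A(\theta)\ge\lambda_*(\theta)$.*

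*Proof.* By conjugating, we may take $g$ to be the identity. Extend $A$ continuously to all tuples of symmetric matrices, using Tietze's theorem. Then $A(\theta(x,\Lambda))$ is defined even when the unit vectors $x_{\alpha t}$ are not orthogonal, and it is even in each of them.

For each $j\in[k+1]$, *mark* one pair $(\alpha,t)$ with $i_{\alpha t}=j$, and write $\alpha(j)$ for its layer. We introduce variables and equations in the following order.

First take unit vectors $y_j\in\mathbb R^j\subseteq\mathbb R^{p_{\alpha(j)}}$ for $j=1,\dots,k+1$. For $i<j$, require

$$y_i^Ty_j=0\ \text{ if }\alpha(i)=\alpha(j),\qquad y_i^TA_{\alpha(i)\alpha(j)}(\theta(x,\Lambda))\,y_j=0\ \text{ otherwise}.$$

This charges $j-1$ equations to $y_j$.

Next, in each layer $\alpha$, go through $t=1,\dots,r$, and put $j=i_{\alpha t}$.

- If $(\alpha,t)$ is marked, introduce new unit vectors $z_1,\dots,z_{j-t}\in\mathbb R^j$. Require $z_u$ to be orthogonal to $y_j$, to $x_{\alpha1},\dots,x_{\alpha,t-1}$, and to $z_1,\dots,z_{u-1}$. This charges $t+u-1\le j-1$ equations to $z_u$.
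- Then introduce the unit vector $x_{\alpha t}\in\mathbb R^j$. Require it to be orthogonal to $x_{\alpha1},\dots,x_{\alpha,t-1}$ and, if the pair is marked, to $z_1,\dots,z_{j-t}$. This charges at most $j-1$ equations to $x_{\alpha t}$.

Lemma 8.2 gives a common solution, and at that solution $x\in\prod_\alpha\mathcal F_\alpha$. For a marked pair, the vectors $x_{\alpha1},\dots,x_{\alpha t},z_1,\dots,z_{j-t}$ form an orthonormal basis of $\mathbb R^j$. Since $y_j$ is orthogonal to every $z_u$, it lies in the range of $L_\alpha$.

The spaces $Y_\alpha=\operatorname{span}\{y_j:\alpha(j)=\alpha\}$ therefore have the stated properties. On $\bigoplus_\alpha Y_\alpha$, the quadratic form defining $h_A$ has no interlayer terms, so it is at least $\lambda_*$ times the squared norm. The Courant–Fischer theorem gives $h_A(\theta)\ge\lambda_*$. $\square$

### 8.3 Proof of Theorem 5.1

The square-root rule proves existence for $k\ge\kappa$. If $k<\kappa$ and $\Phi$ is continuous, apply Lemma 8.3 with $A=\Phi$. Then (3) gives $\lambda_*\le0$, a contradiction.

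If $p_\alpha\ge\alpha r$ for all $\alpha$, then $\kappa=lr$. Apply Lemma 8.3 with $k=lr-1$, with $A$ the given rule, and with $\Lambda$ the spectra of the given orbit. Counting dimensions gives $Y_\alpha=\operatorname{range}L_\alpha$ for all $\alpha$. By positive semidefiniteness, the columns and rows of $A_{\alpha\beta}(\theta)$ lie in the ranges of $L_\alpha$ and $L_\beta$, respectively. Hence $A_{\alpha\beta}(\theta)=0$. $\square$

### 8.4 Proof of Theorem 5.2

**(a)** Use a cover of total weight $c=c(k)$. We first show that every $gX_\Lambda$ meets $J(\Phi)$. Otherwise, cover this compact set by finitely many neighborhoods of points $\theta_i$ on which $d(\Phi(\cdot),\Phi(\theta_i))<\lambda_*$. For a subordinate partition of unity $(\psi_i)$, the continuous map $A=\sum_i\psi_i\Phi(\theta_i)$ satisfies $d(A,\Phi)<\lambda_*$ throughout $gX_\Lambda$. This contradicts Lemma 8.3 and (3).

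Now draw $g$ from Haar measure. Independently, draw $\Lambda$ uniformly from a compact box on which its entries are positive and distinct. The law of $g\theta(x,\Lambda)$ does not depend on $x$. It has a bounded density on a compact subset of $\Theta$, because $(g,\Lambda)\mapsto g\theta(x,\Lambda)$ is a submersion there.

For $s\le1$, the manifold $\prod_\alpha\mathcal F_\alpha$ has an $s$-net of size at most $Cs^{-c}$. So $gX_\Lambda$ meets a given ball of radius $s$ with probability at most $Cs^{D-c}$. Any countable cover of $J(\Phi)$ by balls of radii $s_i\le1$ therefore satisfies $\sum_is_i^{D-c}\ge1/C$. This proves (a).

**(b)** Let $I_\alpha$ be the set of pivot columns in the reduced row echelon form of $U_\alpha^T$. Then $\operatorname{rank}(E_j\bar U_\alpha)=|I_\alpha\cap[j]|$. Consequently,

$$\sigma=0\iff(I_\alpha)\text{ is wide}.\tag{4}$$

Counting free entries in the echelon form shows that the subspaces with pivot set $I_\alpha$ form a submanifold of codimension $w(I_\alpha)$ in the Grassmannian. Taking ranges is a submersion. By Lemma 8.1(a), $\{\sigma=0\}$ is thus a finite union of submanifolds of codimension at least $c(k)$. It is closed because $\sigma$ is continuous.

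Suppose $\sigma>0$, and let $j$ attain the maximum in step 2. Let $N_\alpha\subseteq\mathbb R^r$ be spanned by the eigenvectors of $\bar U_\alpha^TE_j\bar U_\alpha$ with eigenvalue at least $\sigma^2$. The codimensions of the $N_\alpha$ sum to at most $k-j$. For a unit vector $v\in\bar U_\alpha N_\alpha$,

$$\|E_j\Gamma v\|\ge\tau^j\sigma,\qquad\|(\mathrm{Id}-E_j)\Gamma v\|\le\tau^{j+1}.$$

Hence every unit vector $u$ in $K_\alpha=\Gamma\bar U_\alpha N_\alpha$ satisfies $\|(\mathrm{Id}-E_j)u\|\le\tau/\sigma$.

Let $K'_\alpha$ be the orthogonal complement of $K_\alpha$ in the range of $W_\alpha$. The vectors orthogonal to $\mathbb R^j$ and to all $K'_\alpha$ form a subspace of codimension at most $k$. Each $W_\alpha$ has orthonormal columns, so every $z$ in this subspace satisfies

$$\sum_\alpha\|W_\alpha^Tz\|^2\le l(\tau/\sigma)^2\|z\|^2=\tfrac12\|z\|^2.$$

Thus $\sum_\alpha W_\alpha W_\alpha^T$ has at most $k$ eigenvalues above $1/2$. It has the same nonzero spectrum as $Q$, so $\operatorname{rank}T\le k$.

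Also $T\succeq Q-\frac12\mathrm{Id}$, which gives $T_{\alpha\alpha}\succeq\frac12\mathrm{Id}$. The output is therefore well defined, positive semidefinite and of rank at most $k$. Its diagonal blocks are $L_\alpha^{1/2}U_\alpha U_\alpha^TL_\alpha^{1/2}=L_\alpha$.

Changing the bases $U_\alpha$ leaves the output unchanged, and locally these bases can be chosen smoothly. Eigenvalues and the positive part are Lipschitz functions of a symmetric matrix. Every other operation is locally Lipschitz where $\sigma>0$. $\square$

### 8.5 Lower bounds in Theorem 5.3

Write $|\theta-\theta'|_n=\max_\alpha\sqrt{n_\alpha}\,\|L_\alpha-L'_\alpha\|_F$. Let $b=\sum_\alpha\operatorname{tr}L_\alpha$, which is constant on $M$. Every completion $L$ satisfies $d(L,0)\le b$. Replacing $\hat L$ by zero whenever $d(\hat L,0)>2b$ therefore never increases the loss. After this replacement the loss is at most $3b$.

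Put $A(\theta)=\mathbb E_\theta\mathcal P_{\Omega^c}(\hat L)$. The Kullback–Leibler divergence between the data laws at $\theta$ and $\theta'$ is at most $C|\theta-\theta'|_n^2$. By Pinsker's inequality, $A$ and $h_A$ are $C$-Lipschitz for $|\cdot|_n$, with $C$ independent of the estimator. Jensen's inequality and (3) give

$$h_A(\theta)\le\mathbb E_\theta\, d(\hat L,\Phi(\theta))\le\varepsilon+3bf(\theta),\tag{5}$$

where $f(\theta)=\mathbb P_\theta\{d(\hat L,\Phi(\theta))>\varepsilon\}$. Lemma 8.3 and the first inequality prove the lower bound in (a).

For (b), fix any cover and take $X_\Lambda\subseteq M$. For fixed $\eta>0$, this set has an $\eta$-net $\mathcal N$ for $|\cdot|_n$ with

$$|\mathcal N|\le C\prod_\alpha n_\alpha^{w(I_\alpha)/2}.$$

Take $\eta$ small. For every $g$, Lemma 8.3 and the Lipschitz bound give $\theta\in\mathcal N$ with $h_A(g\theta)\ge(\lambda_*+\varepsilon)/2$. By (5),

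$$\sum_{\theta\in\mathcal N}f(g\theta)\ge\frac{\lambda_*-\varepsilon}{6b}.$$

Averaging over Haar measure turns the left side into $|\mathcal N|\int f\,d\mu$. Maximizing over covers gives $R_k(\varepsilon)\ge e_k/C$. This argument needs no condition on the sample sizes.

For (c), assign $[r-1]\cup\{r+1\}$ to a least sampled layer and $[r]$ to the others. This $r$-cover gives $e_r\ge n^{-1/2}$. Hence $\mathrm{MSE}_r\ge\varepsilon^2R_r(\varepsilon)\ge n^{-1/2}/C$. $\square$

### 8.6 Upper bounds in Theorem 5.3

The local Lipschitz constant of $\Phi_k$ may grow quickly near its jumps. The next lemma controls this growth.

**Lemma 8.4.** *Let $r\le k<\kappa$. There are a Borel rank-$k$ rule $\Psi$ and a continuous function $t:M\to[0,\infty)$ such that, for all $s>0$,*

$$\mu\{t\le s\}\le C\sum_{k\text{-covers}}\prod_\alpha\big(s/\sqrt{n_\alpha}\big)^{w(I_\alpha)},\tag{6}$$

*and, for all $\theta,\theta'\in M$ with $t(\theta)>0$,*

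$$d(\Psi(\theta),\Psi(\theta'))\le C\,|\theta-\theta'|_n\big(n^{-1/2}+t(\theta)^{-1}\big).\tag{7}$$

*Proof.* We move $\theta$ slightly onto a fixed compact set where $\sigma>0$, apply $\Phi_k$ there, and transport the result back. Write $M=\prod_\alpha M_\alpha$ and $\mu=\prod_\alpha\mu_\alpha$. Fix a small $\eta>0$ such that the nearest-point projection $\Pi_\alpha$ onto $M_\alpha$ is smooth within distance $3\eta$.

*Step 1: gaps.* Choose a finite $\eta$-net $(a_{\alpha i})_i$ of $M_\alpha$ with more than $rp_\alpha$ entries, allowing repetitions. For offsets $\xi_{\alpha i}\in[0,\eta^2]$, put

$$\varphi_{\alpha i}(L)=\xi_{\alpha i}-\|L-a_{\alpha i}\|_F^2.$$

Let $\varphi_{\alpha(1)}\ge\varphi_{\alpha(2)}\ge\cdots$ be these values in order, and let $\gamma_{\alpha m}=\varphi_{\alpha(1)}-\varphi_{\alpha(m+1)}$.

By Sard's theorem, we can choose the offsets so that zero is a regular value of $(\varphi_{\alpha i_u}-\varphi_{\alpha i_0})_{u=1}^m$ for all distinct $i_0,\dots,i_m$. The submersion theorem and compactness then give

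$$\mu_\alpha\{\gamma_{\alpha m}\le s\}\le Cs^m.\tag{8}$$

*Step 2: a compact set without jumps.* Call the convex hull of $m+1$ net entries a *small $m$-simplex* if they all lie within $2\eta$ of one point of $M_\alpha$. For almost every $g_\alpha\in O(p_\alpha)$, the image of each small $m$-simplex under $g_\alpha\Pi_\alpha$ misses every pivot stratum of codimension greater than $m$.

Indeed, parametrize each open face by its barycentric weights. The map $(g_\alpha,a)\mapsto g_\alpha\Pi_\alpha(a)$ is a submersion, since the action is transitive. The preimage of such a stratum has dimension less than $\dim O(p_\alpha)$, so it projects to a null set in $O(p_\alpha)$. Fix a $g_\alpha$ outside these null sets that moves each point of $M_\alpha$ by at most $\eta$.

Call $(m_1,\dots,m_l)$ *safe* if no $k$-cover has $w(I_\alpha)\le m_\alpha$ for all $\alpha$. Let $\mathcal K$ be the union of the products $\prod_\alpha g_\alpha\Pi_\alpha(\Delta_\alpha)$, where $\Delta_\alpha$ is a small $m_\alpha$-simplex and $(m_\alpha)$ is safe. By (4) and Lemma 8.1(a), $\sigma>0$ on $\mathcal K$. The set $\mathcal K$ is compact and independent of the sample sizes, so $\Phi_k$ is $C$-Lipschitz on it.

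*Step 3: retraction.* Define

$$t(\theta)=\min_{k\text{-covers}}\ \max_\alpha\sqrt{n_\alpha}\,\gamma_{\alpha,w(I_\alpha)}(L_\alpha).$$

This function is $C$-Lipschitz for $|\cdot|_n$, and (8) implies (6). Where $t>0$, put

$$s_\alpha=\min(t/\sqrt{n_\alpha},\ \eta^2),\qquad u_{\alpha i}=(\varphi_{\alpha i}-\varphi_{\alpha(1)}+s_\alpha)_+,$$

$$\rho_\alpha(\theta)=g_\alpha\Pi_\alpha\Big(\frac{\sum_iu_{\alpha i}a_{\alpha i}}{\sum_iu_{\alpha i}}\Big).$$

Since $\varphi_{\alpha(1)}\ge-\eta^2$, a positive weight $u_{\alpha i}$ forces $\|L_\alpha-a_{\alpha i}\|_F^2<3\eta^2$. The entries with positive weight therefore span a small simplex, and $\|\rho_\alpha-L_\alpha\|_F\le5\eta$.

If $m_\alpha+1$ weights are positive in layer $\alpha$, then $\sqrt{n_\alpha}\,\gamma_{\alpha m_\alpha}<t$. The definition of $t$ now shows that $(m_\alpha)$ is safe. Thus $\rho(\theta)\in\mathcal K$.

Use primes for the values at a second point $\theta'$ with $t'>0$. We have $\sum_iu_{\alpha i}\ge s_\alpha$ and $|s_\alpha-s'_\alpha|/s_\alpha\le|t-t'|/t$. It follows that

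$$\|\rho_\alpha-\rho'_\alpha\|_F\le C\,\frac{\|L_\alpha-L'_\alpha\|_F+|s_\alpha-s'_\alpha|}{s_\alpha}\le C|\theta-\theta'|_n\big(n^{-1/2}+t^{-1}\big).\tag{9}$$

*Step 4: transport.* Let $P_\alpha$ and $\tilde P_\alpha$ be the projections onto the ranges of $L_\alpha$ and $\rho_\alpha$. For small $\eta$, the product $P_\alpha\tilde P_\alpha$ has rank $r$. Let $O_\alpha$ be the partial isometry in its polar decomposition. With $\dagger$ denoting the pseudoinverse, set

$$V_\alpha=L_\alpha^{1/2}O_\alpha(\rho_\alpha^\dagger)^{1/2}.$$

Then $V_\alpha\rho_\alpha V_\alpha^T=L_\alpha$. The matrix $V_\alpha$ is a smooth function of $(L_\alpha,\rho_\alpha)$, and so is Lipschitz on the compact set of pairs at distance at most $5\eta$.

With $V=\bigoplus_\alpha V_\alpha$, define $\Psi(\theta)=V\Phi_k(\rho(\theta))V^T$ where $t>0$, and $\Psi=\Phi_k$ elsewhere. This is a rank-$k$ rule. When $t(\theta')>0$, (9) gives (7). When $t(\theta')=0$, we have $t(\theta)\le C|\theta-\theta'|_n$, and (7) follows because completions are bounded on $M$. $\square$

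We now finish the proof of Theorem 5.3. Let $\tilde\Sigma_\alpha$ be the sample second-moment matrix. Choose $\hat L_\alpha\in M_\alpha$ measurably to minimize $\|\tilde\Sigma_\alpha-(S_\alpha+\hat L_\alpha)^{-1}\|_F$, and write $\hat\theta=(\hat L_\alpha)$. The map $L\mapsto(S_\alpha+L)^{-1}$ is bi-Lipschitz on $M_\alpha$. Gaussian moment bounds therefore give, for each fixed $m$,

$$\sup_{\theta\in M}\mathbb E_\theta|\hat\theta-\theta|_n^m\le C.\tag{10}$$

Applying the square-root rule to $\hat\theta$ proves the upper bound in (a), and also (c) for $k\ge\kappa$.

For $k<\kappa$, use the rule $\Psi$ and the estimator $\Psi(\hat\theta)$. Let $\bar w$ be the largest total weight of a cover, and take $m>\zeta\bar w$. By (7), (10) and Markov's inequality, the error probability at $\theta$ is at most

$$Cn^{-m/2}+C\min\{1,t(\theta)^{-m}\}.$$

The first term is at most $Ce_k$, by the condition on the sample sizes. For the second, (6) gives

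$$\int\min(1,t^{-m})\,d\mu=\int_1^\infty ms^{-m-1}\mu\{t\le s\}\,ds\le Ce_k\int_1^\infty s^{\bar w-m-1}\,ds\le Ce_k.$$

This proves (b).

Finally, (6) implies $\mu\{t\le s\}\le C\min\{1,(s/\sqrt n)^{c(k)}\}$. By (7), (10) and the boundedness of completions, the average squared error is at most

$$\frac Cn+C\int_1^\infty s^{-3}\min\{1,(s/\sqrt n)^{c(k)}\}\,ds.$$

By (1), $c(r)\ge1$, and $c(k)\ge3$ for $k>r$. The bound is therefore $O(n^{-1/2})$ for $k=r$ and $O(n^{-1})$ for $k>r$. This proves (c). $\square$
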